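\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Vsf}{\mathsf{V}}
\newcommand{\Csf}{\mathsf{C}}
\newcommand{\Hsf}{\mathsf{H}}
\newcommand{\Psf}{\mathsf{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On Exact Second Order Regions for the Gaussian Broadcast Channel with Equal or Nearly Equal SNRs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the two-user scalar Gaussian broadcast channel at fixed error probabilities, when the SNRs are equal or differ by $O(1/\sqrt n)$ at blocklength $n$. In this regime the superposition order, and the choice between superposition and one shared codeword, are decided at second order. The exact trade-off between the per-user error probabilities is determined in two cases: degraded message sets with positive rates, and two private messages with positive rates under an explicit condition on the back-off of the sum rate from the two capacities. In the same cases, with independent noises, the achievable global error probabilities up to $1/4$ are determined. For equal SNRs and small error probabilities the condition is automatic, so the second order region is then obtained exactly. It is attained by superposition codes, or mixtures of them, in which the cloud center user accepts either of two decoding tests. The converse rests on a convolution theorem for the SNR at which a message becomes decodable. The same method shows that no sequence of power-limited codes of a given positive rate has an asymptotically steeper block error waterfall than capacity achieving random codes.
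\end{abstract}

\section{Introduction}
A base station that sends short packets to two users must decide how to share both rate and reliability. For a single user, the cost of a short packet is described by the normal approximation~\cite{PPV,Hayashi}. For two users and unbounded blocklength, superposition coding is optimal on the Gaussian Broadcast Channel (BC), with the message of the weaker user in the cloud center~\cite{Cover,Bergmans}.

Tuninetti, Sheldon, Smida and Devroye~\cite{TSSD} found that this prescription can fail at finite blocklength when the SNRs are close. Putting all the bits in one codeword that both users decode, which they call the Concatenate \& Code Protocol (CCP), can beat superposition. With per-user reliabilities, it can also be better to put the \emph{stronger} user in the cloud center. Their cut-set converse does not match these schemes, and so does not say what a transmitter ought to do. At fixed distinct SNRs and positive private rates, both alternatives lose rate at first order. They compete at second order when the SNR gap is $O(1/\sqrt n)$. \emph{This is the regime of the present paper. It includes the channel with two equal SNRs.}

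Second order achievable regions based on superposition appear in~\cite{TanKosut,UnsalGorce,TSSD,Wu}; the spherical construction of~\cite{TSSD} comes from~\cite{ScarlettTan}. Converses of the right order, without the right constant, were given in~\cite{FongTan,LHV}. The closest work is by Tan~\cite{Tan}, who determined the second order region with global error for fixed SNRs $\gamma_1>\gamma_2$. There the weak user loses nothing by treating the satellite as noise. The strict inequality matters: as we show, that decoder is strictly suboptimal when the SNRs are close, and the answer takes a different form.

\subsection{Contributions}
{\bf (1) Achievability.} We let the cloud center user succeed whenever it can decode \emph{either} the cloud center alone \emph{or} the whole codeword. This gives a family of codes that starts at CCP and strictly improves on the superposition codes of~\cite{TSSD}. The union of the two rules is familiar at first order from non-unique decoding~\cite{BEK}, and the gain in error exponent from using the satellite codebook was shown in~\cite{KaspiMerhav}.

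{\bf (2) Converse.} We prove that these codes and their mixtures are second order optimal for degraded message sets with positive rates, and for two private messages with positive rates under condition~\eqref{eq:cond}. This holds with per-user error, and with global error at most $1/4$ and independent noises. For equal SNRs, \eqref{eq:cond} follows from an explicit bound on the error probabilities. Where~\eqref{eq:cond} fails we only bound the remaining gap.

{\bf (3) A limit on waterfall steepness.} For power-limited codes of rate $R>0$, however far from capacity, a relative SNR increase of $\delta/\sqrt n$ asymptotically raises $\Qsf^{-1}$ of the maximum likelihood (ML) block error probability by at most $\delta\sqrt{\tanh(R)/2}$. The constant is sharp. Slope bounds that depend only on the dimension were given in~\cite{Loyka}, and bounds in the opposite direction, in terms of minimum distance, in~\cite{TZ}.

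The converse uses several known ideas. These are the pointwise form~\cite{VW} of the I-MMSE relation~\cite{GSV}, the entropy power and Poincar\'e inequalities as in~\cite{Bergmans,FongTan}, the extremal MMSE of superposition codes~\cite{BustinShamai}, the subtraction of the receiver's estimate as in feedback coding~\cite{SK}, and the characteristic function proof of H\'ajek's convolution theorem~\cite[Ch.~8]{vdV}. The new step is Lemma~\ref{lem:tilt}. It imitates a change of SNR by a change of measure whose cost depends on the rate of the code rather than on its power.

\subsection{Notation}
Logarithms are natural, vectors are bold, and $x^+=\max(x,0)$. Inequalities between vectors hold component-wise. The standard Gaussian density and tail are $\varphi$ and $\Qsf$, and $N$ denotes a standard Gaussian variable. We use
\[
\Csf(x)=\tfrac12\ln(1+x),\qquad \Vsf(x)=\frac{x(2+x)}{2(1+x)^2},\qquad
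\psi(t)=\frac{\Qsf(t)}{\varphi(t)}=\int_0^\infty e^{-ty-y^2/2}\dd y .
\]
The Mills ratio $\psi$ is strictly decreasing. Convergence in law is written $\Rightarrow$, and $O_P,o_P$ denote orders in probability. We write $A_n\le A_n'+O_P(1)$ if $(A_n-A_n')^+$ is tight. By Markov's inequality, this holds whenever $\E[e^{A_n-A_n'}]\le1$.

\section{Problem Formulation}
At blocklength $n$, receiver $k\in\{1,2\}$ observes $\sqrt{\gamma_{k,n}}\,\bm X+\bm Z_k$. The noises $\bm Z_1,\bm Z_2\sim\Ncal(\bm0,\bm I_n)$ are independent of each other and of the input.

\begin{defn}[Code]
The message $W=(W_0,W_1,W_2)$ is uniform on a product of sets of sizes $M_0,M_1,M_2$, and $M=M_0M_1M_2$. A code consists of codewords $\bm X=\bm x(W)$ with $\|\bm x(m)\|^2\le n$ for every $m$, and two decoders. Decoder $k$ estimates $(W_0,W_k)$. The \emph{per-user errors} are the average error probabilities of the two decoders. The \emph{global error} is the average probability that at least one of them errs.
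\end{defn}

Fix sequences of SNRs and message sizes such that, for some $\gamma>0$,
\begin{equation}\label{eq:regime}
\gamma_{k,n}=\gamma+O(n^{-1/2}),\qquad \frac{\ln M_j}{n}\to R_j,\qquad
\frac{n\Csf(\gamma_{k,n})-\ln M}{\sqrt{n\Vsf(\gamma)}}\to t_k\in\mathbb R .
\end{equation}
Write $C=\Csf(\gamma)$ and $V=\Vsf(\gamma)$, so that $R_0+R_1+R_2=C$. The number $t_k$ is the normalized back-off of the sum rate from the capacity of user $k$. CCP has limiting errors $\Qsf(t_1)$ and $\Qsf(t_2)$. We treat two message configurations:
\begin{itemize}
\item[(P)] two private messages: $R_1,R_2>0$ and $R_0\ge0$;
\item[(D)] degraded message sets: $M_2=1$ and $R_0,R_1>0$.
\end{itemize}

\begin{defn}[Achievability]
A pair $(\varepsilon_1,\varepsilon_2)$ is \emph{achievable} if there are codes with the given message sizes whose per-user errors have upper limits at most $\varepsilon_1$ and $\varepsilon_2$. An achievable global error $\varepsilon$ is defined in the same way.
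\end{defn}

\noindent{\bf Goal.} We seek the achievable errors as a function of $(t_1,t_2)$. Solving for the back-offs then gives the second order rate region.

\section{Main Result}
Let $k\in\{1,2\}$ in case (P), and $k=1$ in case (D). Define
\begin{equation}\label{eq:params}
\theta_k=\frac{1-e^{-2R_k}}{1-e^{-2C}}\in(0,1),\qquad
\lambda_k=\frac{\theta_k}{1-\theta_k},\qquad
\sigma_k^2=\frac{\tanh C}{\tanh R_k}-1>0 .
\end{equation}
For $c\in[-\infty,\infty]$, put $T_k=(c+\sigma_kN)^+$ and define the curves
\begin{equation}\label{eq:curves}
\bm e_1(c)=\big(\E\,\Qsf(t_1-T_1),\ \E\,\Qsf(t_2+\lambda_1T_1)\big),\qquad
\bm e_2(c)=\big(\E\,\Qsf(t_1+\lambda_2T_2),\ \E\,\Qsf(t_2-T_2)\big).
\end{equation}
The curve $\bm e_k$ describes codes whose satellite carries $W_k$, and $c$ is a fine adjustment of the power split. Both curves start at the CCP point when $c=-\infty$.

Let $\Ecal_k$ be the set of pairs that are component-wise at least as large as some convex combination of points of $\bm e_k$. Let $\Ecal$ be the convex hull of $\Ecal_1\cup\Ecal_2$ in case (P), and let $\Ecal=\Ecal_1$ in case (D). These sets are closed and convex. Finally, put
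\[
\Psf(x_1,x_2)=(1-x_1)(1-x_2),\qquad \varepsilon^\star=1-\max_{k,c}\Psf(\bm e_k(c)).
\]
The converse for the following theorem is in Section~\ref{sec:conv}, and the achievability in Section~\ref{sec:ach}.

\begin{thm}[Second Order Regions for Nearly Equal SNRs]\label{thm:main}
Assume~\eqref{eq:regime} and either (P) or (D).
\begin{itemize}
\item[(a)] Every pair in $\Ecal$ is achievable, and so is the global error $\varepsilon^\star$.
\item[(b)] Suppose that (D) holds, or that (P) holds together with
\begin{equation}\label{eq:cond}
\max(1,\lambda_1)\,\psi(t_1)\le\psi(-t_2),\qquad \max(1,\lambda_2)\,\psi(t_2)\le\psi(-t_1).
\end{equation}
Then the set of achievable pairs is exactly $\Ecal$. Moreover, a global error $\varepsilon\le1/4$ is achievable if and only if $\varepsilon\ge\varepsilon^\star$.
\item[(c)] In case (P), whether or not~\eqref{eq:cond} holds, every achievable pair satisfies $(\varepsilon_1+\Qsf(t_1),\varepsilon_2)\in\Ecal_1$ and $(\varepsilon_1,\varepsilon_2+\Qsf(t_2))\in\Ecal_2$.
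\end{itemize}
\end{thm}

Since $\psi$ decreases and $\psi(-t)/\psi(t)=(1-\Qsf(t))/\Qsf(t)$, a sufficient condition for~\eqref{eq:cond} is
\begin{equation}\label{eq:eps0}
\max\big(\Qsf(t_1),\Qsf(t_2)\big)\le\varepsilon_0:=\min\big(\tfrac12,\,1-\theta_1,\,1-\theta_2\big).
\end{equation}

\begin{cor}[Equal SNRs]\label{cor:equal}
Let $\gamma_{1,n}=\gamma_{2,n}=\gamma$ in case (P). Require either per-user errors $\varepsilon_1,\varepsilon_2>0$ with $\varepsilon_1+\varepsilon_2\le\varepsilon_0$, or a global error $0<\varepsilon\le\varepsilon_0/2$. Then message sizes with
\[
\ln(M_0M_1M_2)=nC-t\sqrt{nV}+o(\sqrt n)
\]
can meet the requirement if and only if $t\ge t^\star$. Here $t^\star$ is the least value of $t_1=t_2$ for which $(\varepsilon_1,\varepsilon_2)\in\Ecal$, respectively $\varepsilon^\star\le\varepsilon$.
\end{cor}

\begin{proof}
Running both decoders on one output recovers $W$. If the requirement is met, the point-to-point converse~\cite{PPV,Hayashi} therefore gives $\Qsf(t)\le\varepsilon_0$, and Theorem~\ref{thm:main}(b) applies. The curves~\eqref{eq:curves} are nonincreasing and continuous in $t$, uniformly in $c$. Hence the admissible $t$ form a closed half-line.
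\end{proof}

\begin{rem}[On Treating the Satellite as Noise]
The cloud center decoder of~\cite{TSSD} gives $\bm e_1(c)$ with the positive part removed from $T_1$ in the second coordinate; see~\eqref{eq:clt}. This is strictly worse for every finite $c$. Moving part of $W_1$ into the cloud center does not repair the loss. It decreases $\lambda_1$ and increases $\sigma_1$, and a larger $\sigma_1$ is only an average over $c$.
\end{rem}

\begin{rem}[On Concatenate \& Code]
As $c\to-\infty$ we have $\E[T_1^2]=o(\E[T_1])$, and so
\begin{equation}\label{eq:slope}
\bm e_1(c)-\bm e_1(-\infty)=\E[T_1]\,\big(\varphi(t_1)+o(1),\ -\lambda_1\varphi(t_2)+o(1)\big).
\end{equation}
Take equal SNRs in case (P), and suppose that CCP has global error at most $1/4$. Then \emph{CCP minimizes the global error if and only if $\max(\theta_1,\theta_2)\le1/2$}. Indeed, if some $\lambda_k>1$, then~\eqref{eq:slope} shows that $\Psf$ can be increased. Otherwise Lemma~\ref{lem:mills} with $\ell=1$ shows that the two errors sum to at least $2\Qsf(t_1)$ on both curves, so that $\Psf\le(1-\Qsf(t_1))^2$. If $R_0=0$, strict concavity of $1-e^{-2R}$ gives $\theta_1+\theta_2>1$, and CCP is not optimal.
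\end{rem}

\begin{rem}[On the Superposition Order]
For finite $c$, the point $(\varepsilon_1,\varepsilon_2)=\bm e_1(c)$ has $\varepsilon_1>\Qsf(t_1)$ and $\varepsilon_2<\Qsf(t_2)$. The cloud center user thus has the smaller point-to-point second order capacity, which is the rule proposed in~\cite{TSSD}. However, one order is not always enough. If $\theta_1+\theta_2>1$, then $\lambda_1\lambda_2>1$. By~\eqref{eq:slope}, a mixture of the two curves then makes \emph{both} users more reliable than CCP, which neither curve does alone.
\end{rem}

\begin{rem}[On Larger SNR Gaps]
Condition~\eqref{eq:cond} can fail when the sum rate exceeds the capacity of the weaker user, even at small errors. Part (c) then leaves a gap of at most $\Qsf(\max(t_1,t_2))$ in one error probability. This gap vanishes as the stronger user's back-off grows.
\end{rem}

The main tool of the converse also gives a result on single-user codes.

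\begin{thm}[Steepest Waterfall]\label{thm:water}
Consider codes with $e^{nR+o(n)}$ equiprobable codewords in the ball of radius $\sqrt n$ in $\mathbb R^n$, where $R>0$. Let $p_n(s)$ be the ML block error probability at SNR $s$. Let $\gamma,\delta>0$ and $\varepsilon\in(0,1)$. If $\liminf p_n(\gamma)\ge\varepsilon$, then
\[
\liminf_{n\to\infty}p_n\big(\gamma(1+\delta/\sqrt n)\big)\ \ge\ \Qsf\Big(\Qsf^{-1}(\varepsilon)+\delta\sqrt{\tanh(R)/2}\Big).
\]
\end{thm}

No relation between $R$ and $\gamma$ is assumed. When $R=\Csf(\gamma)$, equality holds for typical random spherical codes with $p_n(\gamma)\to\varepsilon$, since they meet the normal approximation at both SNRs.

\section{Numerical Evaluations}
Take equal SNRs $\gamma=10$, with $R_0=0$ and $R_1=R_2$. Then $\lambda_k=\sqrt{11}$, $\sigma_k^2\approx0.553$ and $\varepsilon_0\approx0.23$. Table~\ref{tab:t} lists the back-offs for $(\varepsilon_1,\varepsilon_2)=(10^{-1},10^{-5})$, a requirement covered by Corollary~\ref{cor:equal}. The optimum is attained on $\bm e_1$ at $c\approx1.66$. The tangent at that point lies below both curves, so no mixture is needed.

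\begin{table}[ht]
\centering
\caption{Back-off $t$ in $\ln M=nC-t\sqrt{nV}+o(\sqrt n)$. Smaller is better.}
\label{tab:t}
\begin{tabular}{ccccc}
\toprule
CCP & Time division & Superposition of~\cite{TSSD} & Optimum $t^\star$ & Cut-set bound of~\cite{TSSD}\\
\midrule
$4.26$ & $3.92$ & $3.86$ & $\mathbf{3.25}$ & $1.28$\\
\bottomrule
\end{tabular}
\end{table}

The scaling~\eqref{eq:regime} also fits the example of order reversal in~\cite{TSSD}. SNRs of $35$ and $30$ at $n=100$ correspond to $t_1-t_2\approx1.06$.

\section{Converse Bound Proof}\label{sec:conv}
We raise the SNR continuously and record the threshold $b_k$ at which $W_k$ becomes decodable, given the other messages. We show that $b_k$ is at least as spread out as it is for a random satellite code. We then show that one user can decode early only to the extent that the other user's threshold is late. The lemmas are in the Appendix.

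\paragraph{One Process for All SNRs}
In this paragraph $W$ is uniform on any finite set, and $\bm X=\bm x(W)$ has norm at most $\sqrt n$. Let $\bm B$ be an independent Brownian motion in $\mathbb R^n$, and put
\[
\bm Y_s=s\bm X+\bm B_s .
\]
Then $\bm Y_s/\sqrt s$ is a channel output at SNR $s$, and $\bm Y_s$ is a sufficient statistic of the path $\bm Y_{[0,s]}$.

A \emph{side information} is a function $S=S(W)$. It has \emph{rate} $R$ if at most $K_n$ messages share each value of $S$, where $n^{-1}\ln K_n\to R$. Put
\[
H_S(s)=-\ln P(W\mid S,\bm Y_s),\qquad \bm\Delta_S(s)=\bm X-\E[\bm X\mid S,\bm Y_s],
\]
where the posterior is evaluated at the true message. Explicitly,
\[
e^{H_S(s)}=\sum_{m:\,S(m)=S}\exp\Big(\langle\bm x(m)-\bm X,\bm B_s\rangle-\frac s2\|\bm x(m)-\bm X\|^2\Big).
\]
Given $W$, this is a positive martingale. The gradient of $H_S(s)$ in $\bm B_s$ is $-\bm\Delta_S(s)$, whose norm is at most $2\sqrt n$. Let $s\le s'$ be bounded deterministic times, possibly depending on $n$. Markov's inequality, It\^o's formula and the Gaussian Poincar\'e inequality give, respectively,
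\begin{align}
H_S(s')&\le H_S(s)+O_P(1),\label{eq:mono}\\
H_S(s)-H_S(s')&=\frac12\int_s^{s'}\|\bm\Delta_S(y)\|^2\dd y+\int_s^{s'}\langle\bm\Delta_S(y),\mathrm d\bm B_y\rangle,\label{eq:ito}\\
H_S(s)&=\E[H_S(s)\mid W]+O_P(\sqrt n).\label{eq:conc}
\end{align}
The stochastic integral in~\eqref{eq:ito} is $O_P(\sqrt n)$ and has zero mean given $W$.

\paragraph{Passing to a Limit}
Fix a sequence of broadcast codes. By appending one coordinate that the decoders ignore, we may assume $\|\bm X\|^2=n$. This does not affect~\eqref{eq:regime}.

Write $H_1$, $H_2$ and $H$ for $H_S$ with $S=S_1:=(W_0,W_2)$, $S=S_2:=(W_0,W_1)$ and $S$ constant. These side informations have rates $R_1$, $R_2$ and $C$. Put $\beta=2(1+\gamma)\sqrt V=\sqrt{2\gamma(2+\gamma)}$ and
\begin{equation}\label{eq:times}
s_n(u)=M^{2/n}-1+\frac{\beta u}{\sqrt n},\qquad q_n=\gamma-n^{-1/4},\qquad r_n=\gamma-n^{-1/3}.
\end{equation}
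For fixed $u$ we have $s_n(u)=\gamma+O(n^{-1/2})$, and
\[
n\Csf(s_n(u))=\ln M+u\sqrt{nV}+o(\sqrt n),\qquad \gamma_{k,n}=s_n(t_k+o(1)).
\]

Run decoder $k$ on $\bm Y_{\gamma_{k,n}}/\sqrt{\gamma_{k,n}}$, and let $\chi_{k,n}$ be the indicator that it is correct. Put $\epsilon_{k,n}=\PP[\chi_{k,n}=0\mid W]$. This is also its conditional error probability on the actual channel. The per-user errors are thus $\E[\epsilon_{k,n}]$. Since the actual noises are independent, the global error is $1-\E[\Psf(\epsilon_{1,n},\epsilon_{2,n})]$. Define also
\begin{align*}
\vartheta_{k,n}&=\frac{2(1+\gamma)}{n(r_n-q_n)}\,\E[H_k(q_n)-H_k(r_n)\mid W]\in[0,4(1+\gamma)],\\
\Xi_s&=\int_0^s\langle\bm X-\bm B_y,\mathrm d\bm B_y\rangle=\langle\bm X,\bm B_s\rangle-\tfrac12\big(\|\bm B_s\|^2-ns\big),\qquad
G_n=-\frac{\Xi_{r_n}}{(1+\gamma)\sqrt{nV}} .
\end{align*}
The vector $\Theta_n=(\epsilon_{1,n},\epsilon_{2,n},\vartheta_{1,n},\vartheta_{2,n})$ is a function of $W$.

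The sequence $G_n$ is tight and $[0,\infty]^{\mathbb Q}$ is compact. Along a subsequence, therefore,
\[
\Big(\Theta_n,\ G_n,\ (\chi_{k,n})_k,\ \big(H_k(s_n(u))/\sqrt{nV}\big)_{k,\,u\in\mathbb Q}\Big)\ \Rightarrow\ \big(\Theta,\ G,\ (\chi_k)_k,\ (\Hsf_k(u))_{k,\,u\in\mathbb Q}\big),
\]
where $\Theta=(\epsilon_1,\epsilon_2,\vartheta_1,\vartheta_2)$. Testing against continuous functions of $\Theta$ gives $\PP[\chi_k=0\mid\Theta]=\epsilon_k$. Define
\[
b_k=\inf\{u\in\mathbb Q:\Hsf_k(u)=0\}\in[-\infty,\infty],\qquad \tau_k=b_k-G .
\]
Lemma~\ref{lem:conv} states that $G$ is standard Gaussian and independent of $(\Theta,\tau_1,\tau_2)$. It also states that if $R_k>0$, the law of $\tau_k$ given $\Theta$ is a mixture of the laws of $c+\sigma_kN$, $c\in[-\infty,\infty]$.

\paragraph{Pathwise Constraints}
We claim that the following hold almost surely, for all rational $u<u'$.
\begin{itemize}
\item[(F1)] $\vartheta_k\le\theta_k$ whenever $R_k>0$.
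\item[(F2)] $\Hsf_k(u')\le\Hsf_k(u)\le\Hsf_k(u')+\vartheta_k(u'-u)$.
\item[(F3)] If $\chi_2=1$ and $u>t_2$, then $\Hsf_2(u)=0$ and $\Hsf_1(u)\ge G-u$. The same holds with the users exchanged.
\item[(F4)] If $\chi_1=1$ or $\chi_2=1$, then $\vartheta_1+\vartheta_2\le1$.
\end{itemize}
These are closed conditions, so it suffices to prove them at blocklength $n$ with errors $o_P(1)$.

Claim (F1) is Lemma~\ref{lem:epi} on $[q_n,r_n]$, because $1-e^{-2C}=\gamma/(1+\gamma)$.

The first inequality of (F2) is~\eqref{eq:mono}. For the second, let $\bar{\bm g}$ be the average of $\E[\bm X\mid S_k,\bm Y_y]$ over $y\in[q_n,r_n]$. Jensen's inequality, \eqref{eq:ito} and~\eqref{eq:conc} give
\[
\|\bm X-\bar{\bm g}\|^2\le\frac{n\vartheta_{k,n}}{1+\gamma}+O_P(n^{3/4}).
\]
Let $s=s_n(u)$, $s'=s_n(u')$ and $\bm D=\bm Y_{s'}-\bm Y_s$. By Bayes' rule,
\[
H_k(s)-H_k(s')=\ln\frac{p(\bm D\mid W)}{p(\bm D\mid S_k,\bm Y_{[0,s]})}.
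\]
For large $n$, $\bar{\bm g}$ is a function of $(S_k,\bm Y_{[0,s]})$. By Markov's inequality, we may replace the denominator by the density of $\Ncal((s'-s)\bar{\bm g},(s'-s)\bm I)$ in an upper bound, at a cost of $O_P(1)$. Hence
\begin{align*}
H_k(s)-H_k(s')&\le\tfrac12(s'-s)\|\bm X-\bar{\bm g}\|^2+\langle\bm X-\bar{\bm g},\bm B_{s'}-\bm B_s\rangle+O_P(1)\\
&\le\sqrt{nV}\,\vartheta_{k,n}(u'-u)+O_P(n^{1/4}),
\end{align*}
which proves (F2).

For (F3), observe that $e^{H_1+H_2-H}=P(W_0,W_2\mid\bm Y_s)/P(W_2\mid W_0,W_1,\bm Y_s)$ has mean at most one. At any time $s$, therefore,
\begin{equation}\label{eq:super}
H_1(s)+H_2(s)\le H(s)+O_P(1).
\end{equation}
Now let $s=s_n(u)$ with $u>t_2$. For large $n$, the decision of decoder 2 is a function of $\bm Y_{[0,s]}$. The event that this decision is correct and has posterior probability below $e^{-y}$ has probability at most $e^{-y}$. Since $H-H_1=-\ln P(W_0,W_2\mid\bm Y_s)$, we get
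\begin{equation}\label{eq:success}
H(s)\le H_1(s)+O_P(1)\qquad\text{on }\{\chi_{2,n}=1\}.
\end{equation}
Together with~\eqref{eq:super}, this gives $\Hsf_2(u)=0$. Next, $H(s)=\ln M-\ln[p(\bm Y_s\mid W)/p(\bm Y_s)]$. Replacing $p(\bm Y_s)$ by the density of $\Ncal(\bm0,s(1+s)\bm I)$, as above, gives
\[
H(s)\ge\ln M-n\Csf(s)-\frac{\Xi_s}{1+s}-O_P(1)=\sqrt{nV}\,\big(G_n-u+o_P(1)\big),
\]
because $\Xi_s-\Xi_{r_n}=O_P(n^{1/3})$. With~\eqref{eq:success}, this completes (F3).

For (F4), take $\chi_{2,n}=1$ and the same $s$; the other case is symmetric. By $H_2\ge0$, \eqref{eq:super}, \eqref{eq:mono} and~\eqref{eq:success},
\[
\sum_{k=1}^2\big(H_k(q_n)-H_k(r_n)\big)\le H(q_n)-H_1(s)+O_P(1)\le H(q_n)-H(s)+O_P(1).
\]
Divide by $n(r_n-q_n)/(2(1+\gamma))$, which has order $n^{3/4}$. By~\eqref{eq:conc}, the left side becomes $\vartheta_{1,n}+\vartheta_{2,n}+o_P(1)$. By~\eqref{eq:conc} and Lemma~\ref{lem:epi} with $K_n=M$, the right side is at most $1+o_P(1)$, since $(s-q_n)/(r_n-q_n)\to1$.

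\paragraph{Conditional Error Probabilities}
Let $\ell_1,\ell_2$ be positive functions of $\Theta$ with
\begin{equation}\label{eq:ell}
\frac{\vartheta_k}{1-\vartheta_k}\le\ell_k\le\lambda_k .
\end{equation}
By (F1), $\ell_k=\lambda_k$ is one such choice. In case (D) we have $H_2=0$ and $\tau_2=-\infty$, and we simply set $\ell_2=1$.

Suppose $\chi_2=1$. By (F3), $b_2\le t_2$, that is, $G\le t_2-\tau_2$. If $b_1<\infty$, then (F2) gives $\Hsf_1(u)\le\vartheta_1(b_1-u)^+$. Letting $u\downarrow t_2$ in (F3), we obtain
\[
G-t_2\le\vartheta_1(G-t_2+\tau_1)^+ .
\]
This implies $G\le t_2+\ell_1\tau_1^+$, which also holds trivially when $b_1=\infty$. By the independence of $G$,
\[
\epsilon_2\ge\E\big[\Qsf\big(t_2-\max(\tau_2,-\ell_1\tau_1^+)\big)\bigm|\Theta\big].
\]
Checking the cases $\tau_2\ge0$ and $\tau_2<0$ shows that the integrand is at least $\Qsf(t_2-\tau_2^+)+\Qsf(t_2+\ell_1\tau_1^+)-\Qsf(t_2)$. The same argument applies to user 1. For $\{j,k\}=\{1,2\}$, define the nonnegative loss and gain of user $k$ relative to CCP by
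\[
a_k=\E[\Qsf(t_k-\tau_k^+)-\Qsf(t_k)\mid\Theta],\qquad d_k=\E[\Qsf(t_k)-\Qsf(t_k+\ell_j\tau_j^+)\mid\Theta].
\]
We have shown that
\begin{equation}\label{eq:lossgain}
\epsilon_k\ge\Qsf(t_k)+a_k-d_k .
\end{equation}
By the mixture property in Lemma~\ref{lem:conv}, and because $\ell_1\le\lambda_1$,
\begin{equation}\label{eq:inE}
\big(\Qsf(t_1)+a_1,\ \Qsf(t_2)-d_2\big)\in\Ecal_1 .
\end{equation}
In case (P) the symmetric statement holds for $\Ecal_2$.

Part (c) of Theorem~\ref{thm:main} follows from $d_k\le\Qsf(t_k)$ and $a_k\ge0$, after averaging over $\Theta$.

\paragraph{One Superposition Order per Message}
Under the hypotheses of part (b), we show that
\begin{equation}\label{eq:union}
(\epsilon_1,\epsilon_2)\in\textstyle\bigcup_k\Ecal_k\quad\text{almost surely}.
\end{equation}
In case (D), $a_2=d_1=0$, and~\eqref{eq:union} follows from~\eqref{eq:lossgain} and~\eqref{eq:inE}.

Consider case (P). If $\vartheta_1+\vartheta_2>1$, then (F4) gives $\epsilon_1=\epsilon_2=1$, and~\eqref{eq:union} holds. Otherwise the interval $[\vartheta_1/(1-\vartheta_1),\,(1-\vartheta_2)/\vartheta_2]$ is nonempty, with right endpoint $\infty$ if $\vartheta_2=0$. Let $\ell$ be its point nearest to $1$. By (F1),
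\[
\ell\le\max(1,\lambda_1),\qquad 1/\ell\le\max(1,\lambda_2).
\]
The choices $\ell_1=\min(\ell,\lambda_1)$ and $\ell_2=\min(1/\ell,\lambda_2)$ satisfy~\eqref{eq:ell}. Condition~\eqref{eq:cond} gives $t_1+t_2\ge0$ and the other hypotheses of Lemma~\ref{lem:mills}, both for $(t_1,t_2,\ell)$ and for $(t_2,t_1,1/\ell)$. With $z=\ell\varphi(t_2)/\varphi(t_1)$, that lemma yields
\[
d_2\le za_1,\qquad zd_1\le a_2 .
\]
Hence $z(a_1-d_1)+(a_2-d_2)\ge0$, and by symmetry we may assume $a_1\ge d_1$. Write $d_1=\rho a_1$ with $\rho\in[0,1]$. Then $a_2\ge\rho za_1\ge\rho d_2$, and~\eqref{eq:lossgain} gives
\[
(\epsilon_1,\epsilon_2)\ge\rho\,\bm e_1(-\infty)+(1-\rho)\big(\Qsf(t_1)+a_1,\ \Qsf(t_2)-d_2\big).
\]
The right side lies in $\Ecal_1$, which proves~\eqref{eq:union}.

Averaging~\eqref{eq:union} shows that every achievable pair lies in $\Ecal$. If the codes achieve a global error $\varepsilon\le1/4$, then
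\[
\tfrac34\le1-\varepsilon\le\E[\Psf(\epsilon_1,\epsilon_2)]\le\max_k\ \max_{\Ecal_k\cap[0,1]^2}\Psf .
\]
By Lemma~\ref{lem:prod}, the last quantity equals $1-\varepsilon^\star$. This proves the converse statements of part (b).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:water}}
Apply Lemma~\ref{lem:tilt} with choice (i), $S$ constant, $r_n=\gamma$ and $\zeta=\gamma\delta$. Let $F_n$ be the event that ML decoding from $\tilde{\bm Y}_{\gamma+\zeta/\sqrt n}$ fails. Then $\PP^\zeta[F_n]=p_n(\gamma(1+\delta/\sqrt n))$. Under $\PP$, this rule is some decoder based on $\bm Y_{[0,\gamma]}$, so $\PP[F_n]\ge p_n(\gamma)$. For every $y>0$,
\[
\PP^\zeta[F_n]=\E[\Lambda_n1_{F_n}]\ge y\,\PP[F_n]-\E[(y-\Lambda_n)^+].
\]
Here $\Lambda_n\Rightarrow e^{\kappa N-\kappa^2/2}$, with $\kappa=\zeta\sqrt J=\delta\sqrt{\tanh(R)/2}$. Take $y=e^{-\kappa\Qsf^{-1}(\varepsilon)-\kappa^2/2}$. The last expectation then tends to $y\varepsilon-\Qsf(\Qsf^{-1}(\varepsilon)+\kappa)$, and the theorem follows.\hfill$\square$

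\section{Achievable Bound Proof}\label{sec:ach}
We first attain $\bm e_1(c)$ for finite $c$. The curve $\bm e_2$ is obtained by exchanging the users.

\paragraph{Random Code Construction}
With $s_n$ as in~\eqref{eq:times}, define the power split $\alpha_n$ by $n\Csf(\alpha_ns_n(c))=\ln M_1$. Then $\alpha_n\to\alpha=(e^{2R_1}-1)/\gamma\in(0,1)$, and $\theta_1=\alpha(1+\gamma)/(1+\alpha\gamma)$. A Taylor expansion gives
\begin{equation}\label{eq:satmean}
n\Csf(\alpha_n\gamma_{k,n})-\ln M_1=\sqrt{nV}\,\big(\theta_1(t_k-c)+o(1)\big).
\end{equation}
Draw $M_0M_2$ independent cloud centers $\bm u\sim\Ncal(\bm0,(1-\alpha_n)\bm I)$, conditioned on $\|\bm u\|^2-n(1-\alpha_n)\in[-1,0]$. For each of them, draw $M_1$ independent satellites $\bm v\sim\Ncal(\bm0,\alpha_n\bm I)$, conditioned on
\[
\|\bm v\|^2-n\alpha_n\in[-1,0],\qquad\langle\bm u,\bm v\rangle\in[-1,0].
\]
The codeword $\bm x=\bm u+\bm v$ satisfies $n-4\le\|\bm x\|^2\le n$. This is a thin-shell version of the construction in~\cite{ScarlettTan,TSSD}. The two conditioning events have probabilities of order $n^{-1/2}$ and $n^{-1}$. For large $n$, the densities of $\bm u$, of $\bm v$ given $\bm u$, and of $(\bm u,\bm v)$ are therefore at most $n^2$ times the unconditioned ones.

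\paragraph{Threshold Decoders}
At a receiver with SNR $s=\gamma_{k,n}$ and output $\bm y$, define the log-ratios of Gaussian densities
\[
i_{\rm all}=\ln\frac{\Ncal(\bm y;\sqrt s\,\bm x,\bm I)}{\Ncal(\bm y;\bm0,(1+s)\bm I)},\qquad
i_{\rm sat}=\ln\frac{\Ncal(\bm y;\sqrt s\,\bm x,\bm I)}{\Ncal(\bm y;\sqrt s\,\bm u,(1+\alpha_ns)\bm I)},\qquad
i_{\rm cc}=i_{\rm all}-i_{\rm sat}.
\]
The three tests are $i_{\rm all}>\ln(n^3M)$, $i_{\rm sat}>\ln(n^3M_1)$ and $i_{\rm cc}>\ln(n^3M_0M_2)$.

Receiver 1 looks for the unique codeword that passes the first \emph{and} the second test. Receiver 2 looks for the unique cloud whose center passes the third test \emph{or} which contains a codeword that passes the first.

\paragraph{Performance Analysis}
Fix $\bm y$. Under the unconditioned Gaussian laws, $e^{i_{\rm all}}$ and $e^{i_{\rm cc}}$ have mean one, and so does $e^{i_{\rm sat}}$ given $\bm u$. By Markov's inequality and the union bound, each of the following has probability at most $1/n$ at either receiver:
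\begin{itemize}
\item a codeword in a wrong cloud passes the first test;
\item a wrong codeword in the true cloud passes the second test;
\item a wrong cloud center passes the third test.
\end{itemize}
Fix a codebook for which these events have total probability $O(1/n)$.

For the transmitted codeword and noise $\bm Z$,
\begin{align*}
i_{\rm all}&=n\Csf(s)+\frac{s(\|\bm x\|^2-\|\bm Z\|^2)+2\sqrt s\,\langle\bm x,\bm Z\rangle}{2(1+s)},\\
i_{\rm sat}&=n\Csf(\alpha_ns)+\frac{s(\|\bm v\|^2-\alpha_n\|\bm Z\|^2)+2\sqrt s\,\langle\bm v,\bm Z\rangle}{2(1+\alpha_ns)}.
\end{align*}
After centering and division by $\sqrt n$, this pair is asymptotically Gaussian, uniformly over codewords by rotation invariance. The variances are $V$ and $\Vsf(\alpha\gamma)=\theta_1^2(1+\sigma_1^2)V$, and the covariance is $\theta_1V$. Let $G$ and $N$ be independent standard Gaussians, and put $\tau=c+\sigma_1N$. Using~\eqref{eq:satmean},
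\begin{equation}\label{eq:clt}
\frac1{\sqrt{nV}}\begin{bmatrix}i_{\rm all}-\ln M\\ i_{\rm sat}-\ln M_1\\ i_{\rm cc}-\ln(M_0M_2)\end{bmatrix}
\Rightarrow\begin{bmatrix}t_k-G\\ \theta_1(t_k-G-\tau)\\ (1-\theta_1)(t_k-G+\lambda_1\tau)\end{bmatrix}.
\end{equation}
In the limit, receiver 1 accepts the true codeword when $G<t_1-\tau^+$, and receiver 2 accepts the true cloud when $G<t_2+\lambda_1\tau^+$. This attains $\bm e_1(c)$. The two acceptance events are independent given the codeword, so the global error $1-\Psf(\bm e_1(c))$ is attained as well. The endpoints $c=\pm\infty$ follow by a diagonal argument.

\paragraph{Convex Combinations}
Given finitely many points of the curves and positive weights that sum to one, split the values of $W_1$ into groups whose relative sizes tend to those weights. Identify the group to both receivers by a preamble of $\lceil n^{1/4}\rceil$ symbols, which can be done with vanishing error. On the remaining symbols, use for each group a code that attains the corresponding point. Neither the split nor the preamble changes the limits in~\eqref{eq:regime}. This proves Theorem~\ref{thm:main}(a).\hfill$\square$

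\section{Conclusions}
For SNRs within $O(1/\sqrt n)$ of each other, we determined the second order region of the two-user Gaussian BC for degraded message sets with positive rates, and for two private messages with positive rates under~\eqref{eq:cond}. The result covers per-user error, and global error up to $1/4$ with independent noises. In these cases CCP and superposition belong to a single family of codes, whose mixtures no other scheme can beat at second order. We do not know whether $\Ecal$ is the whole region when~\eqref{eq:cond} fails; binning may help there. More than two users, correlated noises, and vanishing SNR gaps larger than $1/\sqrt n$ are not treated here.

\appendix
Lemmas~\ref{lem:epi} and~\ref{lem:tilt} use the general setting of the paragraph \emph{One Process for All SNRs} in Section~\ref{sec:conv}.

\begin{lem}[Entropy Power Bound for Individual Messages]\label{lem:epi}
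Suppose that at most $K_n$ messages share each value of $S$. For $0\le s<s'$, put
\[
D=-\frac n2\ln\Big(1-\big(1-K_n^{-2/n}\big)\big(1-s/s'\big)\Big).
\]
Then $\PP\big[\,\E[H_S(s)-H_S(s')\mid W]>D+y\,\big]\le e^{-y}$ for every $y>0$.
\end{lem}

\begin{proof}
Condition on a value of $S$. Let $A$ be the set of messages for which the conditional mean exceeds $D+y$, and suppose that it has probability $\pi>0$. Let $I(s)$ be the mutual information between $W$ and $\bm Y_s$ given $W\in A$. The entropy power inequality gives
\[
e^{2I(s)/n}\ge\frac s{s'}\,e^{2I(s')/n}+1-\frac s{s'} .
\]
Since $I(s')\le\ln K_n$, it follows that $I(s')-I(s)\le D$.

Now $\E[H_S(0)-H_S(s)\mid W\in A]$ equals $I(s)$ plus the relative entropy of the law of $\bm Y_s$ given $A$ with respect to its law given $S$. This relative entropy lies in $[0,\ln(1/\pi)]$, and the same holds at $s'$. Thus $D+y<D+\ln(1/\pi)$.
\end{proof}

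For the next lemma, fix $\gamma>0$ and times $r_n\le\gamma$ with $r_n\to\gamma$. Consider either of two choices:
\begin{itemize}
\item[(i)] $S$ has rate $R>0$, and $\bm g_s=\E[\bm X\mid S,\bm Y_s]$;
\item[(ii)] $\|\bm X\|^2=n$, $S$ is constant, $R=\Csf(\gamma)$, and $\bm g_s=\bm Y_s/(1+s)$.
\end{itemize}
Put
\[
\mu(s)=\frac{e^{2R}-1}{\gamma+(e^{2R}-1)s},\qquad \omega(s)=\frac{\tanh R}{\gamma^2\mu(s)},\qquad J=\frac{\tanh R}{2\gamma^2}.
\]
Since $\int_0^\gamma1/\mu=\frac12\gamma^2\coth R$, we have $\int_0^\gamma\omega=\frac12$ and $\int_0^\gamma\omega^2\mu=J$. With an independent standard Gaussian $N'$, define
\[
J_n=\frac1n\int_0^{r_n}\omega(s)^2\|\bm X-\bm g_s\|^2\dd s,\qquad
\Gamma_n=\frac1{\sqrt n}\int_0^{r_n}\omega(s)\langle\bm X-\bm g_s,\mathrm d\bm B_s\rangle+\sqrt{(J-J_n)^+}\,N'.
\]

\begin{lem}[Imitating a Change of SNR]\label{lem:tilt}
For either choice, $\Gamma_n\Rightarrow\Ncal(0,J)$. For each $\zeta\in\mathbb R$ and all large $n$, there are a probability measure $\PP^\zeta$ and a process $\tilde{\bm Y}$ with the following properties.
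\begin{enumerate}
\item The densities $\Lambda_n=\mathrm d\PP^\zeta/\mathrm d\PP$ are uniformly integrable, and $\ln\Lambda_n=\zeta\Gamma_n-\zeta^2J/2+o_P(1)$.
\item The law of $(W,\tilde{\bm Y})$ under $\PP^\zeta$ is the law of $(W,\bm Y)$ under $\PP$.
\item For $s\ge r_n$, $\tilde{\bm Y}_{s+\zeta/\sqrt n}$ is a function of $(S,\bm Y_{[0,s]})$.
\item Let $S'$ be a side information that determines $S$, and let $\tilde H_{S'}$ be $H_{S'}$ computed from $\tilde{\bm Y}$. For any deterministic times $s\ge r_n$, the difference $H_{S'}(s)-\tilde H_{S'}(s+\zeta/\sqrt n)$ is tight under $\PP^\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Quadratic variation.} In choice (ii), $\bm X-\bm g_s=(\bm X-\bm B_s)/(1+s)$ and $\mu(s)=1/(1+s)$. The law of large numbers gives $J_n\to J$ in probability.

In choice (i), put $\Omega_n(s)=\int_s^\gamma\big(n^{-1}\|\bm\Delta_S(y)\|^2-\mu(y)\big)\dd y$. By~\eqref{eq:ito}, \eqref{eq:conc} and Lemma~\ref{lem:epi}, $\Omega_n(s)^+\to0$ in probability for each $s\in[0,\gamma]$. These variables are uniformly bounded, and $\omega^2$ is increasing. Integration by parts therefore gives
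\[
J_n-J\le\omega(0)^2\,\Omega_n(0)+\int_0^\gamma(\omega^2)'(s)\,\Omega_n(s)\dd s\le o_P(1).
\]
In both cases $J_n':=\max(J_n,J)\to J$ in probability. View $N'$ as the increment of an independent Brownian motion that runs after time $r_n$. Then $\Gamma_n$ is the final value of a continuous martingale with quadratic variation $J_n'$. The time-change theorem~\cite[Sec.~3.4]{KS} gives $\Gamma_n\Rightarrow\Ncal(0,J)$.

\emph{Change of measure.} Put
\[
\eta(s)=\frac{\zeta_n\,\omega(s)}{\sqrt n}\,1_{\{s\le r_n\}},\qquad \phi(s)=\int_0^s(1+\eta(y))^2\dd y .
\]
Because $\int_0^\gamma\omega=\frac12$, we can choose $\zeta_n\to\zeta$ so that $\phi(s)=s+\zeta/\sqrt n$ for all $s\ge r_n$. Set $\Lambda_n=\exp(\zeta_n\Gamma_n-\zeta_n^2J_n'/2)$. Averaging over $N'$ leaves the exponential martingale $\Lambda_n^\circ$ of the drift $\eta(\bm X-\bm g)$. This drift is bounded in (i) and has linear growth in $\bm B$ in (ii), so Girsanov's theorem applies for each value of $W$~\cite[Sec.~3.5]{KS}. In particular $\E[\Lambda_n\mid W]=1$. The limit law of $\Lambda_n$ also has mean one, which gives uniform integrability. This proves 1).

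Under $\PP^\zeta$ the message is still uniform, and
\[
\mathrm d\bm Y_s=\big((1+\eta(s))\bm X-\eta(s)\bm g_s\big)\dd s+\mathrm d\bm B'_s,
\]
where $\bm B'$ is a Brownian motion independent of $W$. Define
\[
\tilde{\bm Y}_{\phi(s)}=\int_0^s(1+\eta(y))\big(\mathrm d\bm Y_y+\eta(y)\bm g_y\dd y\big)=\phi(s)\bm X+\int_0^s(1+\eta(y))\dd\bm B'_y .
\]
The first expression proves 3), and the second proves 2).

\emph{Posteriors.} All messages with a given value of $S'$ share the same function $\bm g$ of the path. Under $\PP^\zeta$, the likelihood of $\bm Y_{[0,s]}$ for such a message with codeword $\bm x$ is
\[
\exp\Big(\int_0^s\big\langle(1+\eta)\bm x-\eta\bm g,\mathrm d\bm Y\big\rangle-\frac12\int_0^s\|(1+\eta)\bm x-\eta\bm g\|^2\dd y\Big).
\]
As a function of $\bm x$, this is proportional to $\exp\big(\langle\bm x,\tilde{\bm Y}_{\phi(s)}\rangle-\frac12\phi(s)\|\bm x\|^2\big)$. Hence the $\PP^\zeta$-posterior of the true message given $(S',\bm Y_{[0,s]})$ is $e^{-\tilde H_{S'}(\phi(s))}$. For $s\ge r_n$, Bayes' rule now gives
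\[
H_{S'}(s)-\tilde H_{S'}(\phi(s))=\ln\Lambda_n^\circ-\ln\E[\Lambda_n^\circ\mid S',\bm Y_{[0,s]}].
\]
Each term on the right is the logarithm of a density $f$ of $\PP^\zeta$ on a sub-$\sigma$-field. Such a density satisfies $\PP^\zeta[f<y]\le y$ and $\PP[f>1/y]\le y$. By uniform integrability of $\Lambda_n$, $\ln f$ is tight under $\PP^\zeta$. This proves 4).
\end{proof}

\begin{lem}[Convolution Structure of the Thresholds]\label{lem:conv}
In the limit constructed in Section~\ref{sec:conv}, $G$ is standard Gaussian and independent of $(\Theta,\tau_1,\tau_2)$. If $R_k>0$, then $(\Theta,\tau_k)$ has the law of $(\Theta,c_k+\sigma_kN)$, where $c_k$ is a random element of $[-\infty,\infty]$ and $N$ is independent of $(\Theta,c_k)$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:tilt} either with choice (ii) and $\mathcal K=\{1,2\}$, or with choice (i), $S=S_k$ and $\mathcal K=\{k\}$. Along a further subsequence, $\Gamma_n$ converges to some $\Gamma$ jointly with the other variables. Put
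\[
v=\frac1{\beta^2J}=\frac{\tanh C}{\tanh R},\qquad U=-\beta v\,\Gamma\sim\Ncal(0,v).
\]
Take $\zeta=\beta h$ with $h$ rational, so that $s_n(u)+\zeta/\sqrt n=s_n(u+h)$. We compute the limit law of $\Theta_n$ and the rescaled $H_j$, $j\in\mathcal K$, under $\PP^\zeta$ in two ways. By property 1), it is the law of $(\Theta,(\Hsf_j)_{j\in\mathcal K})$ weighted by $e^{-hU/v-h^2/(2v)}$. By properties 2) and 4), it is the unweighted law of $(\Theta,(\Hsf_j(\cdot+h))_{j\in\mathcal K})$. The shift lowers each $b_j$ by $h$. For bounded measurable $f$, therefore,
\begin{equation}\label{eq:equiv}
\E\big[f(\Theta,(b_j)_{j\in\mathcal K})\,e^{-hU/v-h^2/(2v)}\big]=\E\big[f(\Theta,(b_j-h)_{j\in\mathcal K})\big].
\end{equation}

Let $F$ be an event that restricts $\Theta$ to a measurable set and specifies, for each $j\in\mathcal K$, whether $b_j$ is $-\infty$, finite or $+\infty$. Sums below run over the finite coordinates. For real $\xi_j$ with sum $\bar\xi$, \eqref{eq:equiv} gives
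\[
\E\big[1_F\,e^{\mathrm i\sum\xi_jb_j}e^{-hU/v}\big]=e^{h^2/(2v)-\mathrm ih\bar\xi}\ \E\big[1_F\,e^{\mathrm i\sum\xi_jb_j}\big].
\]
Both sides are entire in $h$, so the identity holds for complex $h$. Taking $h=\mathrm iv(\bar\xi-y)$ with $y$ real yields
\[
\E\big[1_F\,e^{\mathrm i\sum\xi_j(b_j-U)}e^{\mathrm iyU}\big]=e^{-vy^2/2}\cdot e^{v\bar\xi^2/2}\,\E\big[1_F\,e^{\mathrm i\sum\xi_jb_j}\big].
\]
This factorization shows that $U$ is independent of $(\Theta,(b_j-U)_{j\in\mathcal K})$.

In choice (ii), $v=1$ and $\Gamma_n=2\Xi_{r_n}/(\beta^2\sqrt n)+o_P(1)$, so $U=G$. This is the first claim.

In choice (i), $v=1+\sigma_k^2$. Put $c_k=b_k-U$, so that $G+\tau_k=U+c_k$. The variables $\tau_k$ and $c_k$ agree where $b_k$ is infinite. For events $F$ on which $b_k$ is finite, the two independence statements give
\[
e^{-\xi^2/2}\,\E[1_Fe^{\mathrm i\xi\tau_k}]=e^{-(1+\sigma_k^2)\xi^2/2}\,\E[1_Fe^{\mathrm i\xi c_k}].
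\]
Dividing by $e^{-\xi^2/2}$ proves the second claim.
\end{proof}

\begin{lem}[Gain Versus Loss]\label{lem:mills}
Suppose that $\ell>0$, $t_1+t_2\ge0$, $\ell\psi(t_1)\le\psi(-t_2)$ and $\psi(t_2)\le\ell\psi(-t_1)$. Then, for all $x\in[0,\infty]$,
\[
\frac{\Qsf(t_2)-\Qsf(t_2+\ell x)}{\ell\varphi(t_2)}\le\frac{\Qsf(t_1-x)-\Qsf(t_1)}{\varphi(t_1)} .
\]
\end{lem}

\begin{proof}
We first show that $t_1+\ell t_2\ge0$. This claim and the hypotheses are invariant under $(t_1,t_2,\ell)\mapsto(t_2,t_1,1/\ell)$, so assume $\ell\ge1$. The claim is clear if $t_2\ge0$. Otherwise $t_1\ge-t_2>0$. The function $t\psi(t)=\int_0^\infty e^{-y-y^2/(2t^2)}\dd y$ increases on $t>0$. Hence $t_1\psi(t_1)\ge-t_2\psi(-t_2)\ge-\ell t_2\psi(t_1)$, as required.

The right side of the asserted inequality minus its left side equals
\[
\int_0^x\big(e^{t_1y-y^2/2}-e^{-\ell t_2y-\ell^2y^2/2}\big)\dd y .
\]
The integrand has the sign of $t_1+\ell t_2+(\ell^2-1)y/2$. So the integral is nondecreasing in $x$ at first, and possibly decreasing afterwards. It vanishes at $x=0$ and equals $\psi(-t_1)-\psi(t_2)/\ell\ge0$ at $x=\infty$.
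\end{proof}

\begin{lem}[No Mixtures for Global Error]\label{lem:prod}
If the maximum of $\Psf$ over $\Ecal_k\cap[0,1]^2$ is at least $3/4$, then it is attained on the curve $\bm e_k$.
\end{lem}

\begin{proof}
Let $k=1$, and write $(p_1(c),p_2(c))=(1,1)-\bm e_1(c)$. The maximum equals $p_1^*p_2^*$ for some convex combination $(p_1^*,p_2^*)$ of these points, and $p_1^*,p_2^*\ge3/4$. First order optimality gives
\[
f(c):=\frac{p_1(c)}{p_1^*}+\frac{p_2(c)}{p_2^*}\le2,
\]
with equality at every $c$ used in the combination. It suffices to show that $f$ has only one maximizer in $[-\infty,\infty]$.

We have $f(+\infty)=1/p_2^*<2$, so $f$ is a nonconstant analytic function on $\mathbb R$. Its derivative is the convolution of a Gaussian density with
\[
g(y)=\Big(\frac{\lambda_1\varphi(t_2+\lambda_1y)}{p_2^*}-\frac{\varphi(t_1-y)}{p_1^*}\Big)1_{\{y>0\}}.
\]
For $y>0$, $g$ has the sign of $\mathrm{const}-(t_1+\lambda_1t_2)y+(1-\lambda_1^2)y^2/2$, so it changes sign at most twice. Gaussian convolution cannot increase the number of sign changes. When it preserves that number, it also preserves the order of the signs~\cite[Ch.~5, Thm.~3.1]{Karlin}.

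Suppose that $c'<c''<\infty$ are both maximizers. If $c'$ is finite, $f'$ takes the signs $+,-,+,-$ in turn, which is impossible. So $c'=-\infty$, and $f'$ takes the signs $-,+,-$. The quadratic must do the same on $y>0$, which forces $t_1+\lambda_1t_2<0$. But $1-\Qsf(t_1)\ge p_1^*\ge3/4$ gives $t_1>0$, and so $t_2<0$. Then $f(-\infty)<\frac43(1+\frac12)=2$, a contradiction.
\end{proof}

\end{document}
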